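\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\he}{\mathbf{h}}

\title{Distribution-Free Learning by Deep Networks\\ with (almost) no Over-Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely \cite{D20} showed that SGD on a depth two network learns polynomials and kernel spaces of norm $M$, to accuracy $\epsilon$, with about $N=M^2/\epsilon^2$ parameters, provided that the input distribution is nearly isotropic. For a general distribution on $\sph^{d-1}$ the bound becomes $dN$.

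We show that depth removes the assumption. There is a fully connected ReLU network with $\tilde O(N+d\sqrt N)$ parameters, and a data-independent random initialization, from which SGD learns polynomials of constant degree under \emph{every} distribution. This size is optimal up to logarithmic factors, and no depth two network attains it in general. At the cost of a factor $N^\delta$, constant depth suffices and every smooth inner product kernel is learned. Our network has depth $O(\log N/\log\log N)$, and we prove that this depth is necessary for the linearization at any paired initialization.
\end{abstract}

\section{Introduction}

How large must a network be for SGD to provably learn on it? Consider the ball of radius $M$ in a kernel space over $\sph^{d-1}$, a Lipschitz loss and an accuracy $\epsilon$. Kernel methods learn this class from
\[
N=M^2/\epsilon^2
\]
examples, whatever the distribution. One would like a network with about $N$ parameters to do the same.

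Networks of polynomial size are known to suffice (e.g.\ \cite{APVZ,D17,ALL}). Daniely \cite{D20} reached near optimal size under an assumption on the data. Call a distribution $R$-bounded if $\E\ip{v,x}^2\le R^2/d$ for all unit vectors $v$. For such distributions, SGD succeeds on a depth two network with $\tilde O(R^2N)$ parameters. However, a mean of constant length, or any dominant principal component, forces $R^2=\Omega(d)$. The bound is then $dN$, which plain random features already give \cite{RR}. Later sharp results also assume uniform or well concentrated inputs \cite{GMMM,MZ,BAM}. Generalization bounds for deep networks (e.g.\ \cite{D17,CCZG,ZWLYZ}) require the width to be a large polynomial. As far as we know, $dN$ is the best distribution-free bound for fully connected networks of any depth.

The extension to deeper networks was left open in \cite{D20}. We show that deeper networks reach near optimal size with no assumption on the distribution. We use ordinary fully connected ReLU networks and train all layers with one learning rate. The initialization is a Gaussian version of the ``looks linear'' scheme of \cite{LL}. As in \cite{D20}, the initial output is zero and the output is multiplied by a large scalar, so training takes place in the lazy regime \cite{COB}.

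\paragraph*{Polynomials}
For polynomials of constant degree whose coefficient vector has norm at most $M$, we need $\tilde O(N+d\sqrt N)$ parameters and as many SGD steps. When $N\ge d^2$, both the size and the sample complexity are $\tilde O(N)$. For instance, at $N=d^2$ the size drops from $N^{3/2}$ to $\tilde O(N)$.

\paragraph*{Kernel spaces}
For every $\delta>0$, a network of depth $O(1/\delta^2)$ and size $O(N^\delta(N+d\sqrt N))$ learns the ball of any infinitely differentiable inner product kernel. This covers the Gaussian kernel, and the neural tangent kernels \cite{JGH} of networks of any fixed depth with activations such as $\tanh$ or softplus. It does not cover the tangent kernel of the ReLU, which is not smooth.

\paragraph*{Lower bounds}
Both terms in $N+d\sqrt N$ are necessary, even if the weights are chosen by an arbitrary algorithm. Depth two networks need $\tilde\Omega(dN^{1-1/p})$ parameters for degree $p$. Moreover, for a family of initializations that includes ours and those of \cite{D20,LL}, a linearized network with $L$ hidden layers needs about $N^{1+1/(6L)}$ parameters, already for cubic polynomials. For $d=\sqrt N$ and large constant $L$, the optimal size in this setting is therefore $N^{1+\Theta(1/L)}$.

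\paragraph*{Technical contribution}
A layer of $q$ neurons that reads a vector $u\in\R^t$ costs $qt$ parameters and supplies $q$ vector valued random features. These estimate a form $\ip{H,u^{\otimes n}}$ with variance about $\|H[u]\|^2/q$, where $H[u]$ is the contraction of one slot of the tensor $H$ with $u$. This is the mechanism of \cite{D20}, where isotropy of the data makes $\|H[u]\|^2$ as small as $\|H\|^2/t$.

We obtain the same gain from the randomness of the network. Our wide layers alternate with bottlenecks of geometrically decreasing width. At initialization, each bottleneck holds a Gaussian sketch of the previous one, and from each sketch we form an estimate of the target. The difference between the estimates at a bottleneck of width $t$ and at the next one is essentially a form with $\|H[u]\|^2\approx M^2/t$, at \emph{every} input. Hence $N/t$ neurons approximate this difference, and each level costs about $N$ parameters. The main complication is that the weights of a wide layer determine both its features and the next sketch. We handle this by conditioning on the product of consecutive weight matrices.

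The telescoping is an instance of multilevel Monte Carlo \cite{Hei,Gil}, and we analyze it with Hoeffding's decomposition \cite{Hoe}. The idea of turning gates with random biases into polynomials appears in \cite{ALL}. Structured feature maps \cite{LSS,AKK} approximate kernels at near linear cost, but they rely on sparsity or on fast transforms. In a fully connected network we pay for every pair of neurons in consecutive layers.

\section{Preliminaries}

\subsection{Notation}
The norm $\|\cdot\|$ is the Euclidean norm of a vector or a tensor, and $\|\cdot\|_{\rm op}$ is the spectral norm. For $H\in(\R^t)^{\otimes n}$ and $u\in\R^t$, the tensor $H[u]$ is obtained by contracting the first slot of $H$ with $u$. We write $\hat u=u/\|u\|$ and $(t)_n=t(t-1)\cdots(t-n+1)$. Throughout, $N=M^2/\epsilon^2$ exceeds a large constant. The symbols $O$, $\Omega$ and $\lesssim$ hide constants, and $\tilde O,\tilde\Omega$ also hide powers of $\log N$. These may depend on the quantities that a theorem declares fixed, but not on $d$.

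\subsection{Supervised learning}
A loss $\ell:\R\times\mathcal Y\to[0,\infty)$ is assumed convex and $1$-Lipschitz in its first argument. For a distribution $\cD$ on $\sph^{d-1}\times\mathcal Y$ let $\cL_\cD(h)=\E\,\ell(h(x),y)$, and let $\cL_\cD(\cH)=\inf_{h\in\cH}\cL_\cD(h)$.

\subsection{Neural network learning}
Let $\sigma(a)=\max(a,0)$ and $\sigma'(a)=1[a>0]$. A \emph{network} is a fully connected ReLU network with biases, $L$ hidden layers and an affine output. Its depth is $L+1$, and its \emph{size} $S$ is the total number of weights and biases.

In our networks the $i$'th hidden layer has $4d_i$ neurons, and we set $d_0=d$ and $d_{L+1}=1$. With the usual normalization of \cite{JGH}, the parameters $\theta=(W_i,b_i)_{i\le L+1}$ define
\[
x^0=x,\qquad x^i=\frac{\sigma(W_ix^{i-1}+b_i)}{\sqrt{d_i}},\qquad
\phi_\theta(x)=W_{L+1}x^L+b_{L+1},\qquad h_\theta=B\phi_\theta ,
\]
where $B>0$ is a fixed scalar.

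Let $A_i\in\R^{d_i\times d_{i-1}}$, $i\le L+1$, have standard Gaussian entries. Let $z_i\in\R^{d_i}$, $i\le L$, have entries uniform in $[-\beta,\beta]$, where $\beta=\log N$. All entries are independent, and $z_0=0$. With $\one_\pm=(1,\pm1)^\top$, the \emph{mirrored initialization} $\theta_0$ is
\begin{gather*}
W_1=\one_+\otimes\one_-\otimes A_1,\qquad
W_i=\Id_2\otimes\one_-\one_-^\top\otimes A_i\quad(2\le i\le L),\\
W_{L+1}=\one_-^\top\otimes\one_-^\top\otimes A_{L+1},\qquad
b_i=\one_+\otimes\one_-\otimes\Big(z_i-\frac{A_iz_{i-1}}{\sqrt{d_{i-1}}}\Big)\quad(i\le L),\qquad b_{L+1}=0 .
\end{gather*}
Thus the network starts as two copies of a looks linear network \cite{LL} whose outputs cancel, as in \cite{COB,ZXLM,D20}. No weights are tied or frozen during training.

\medskip\noindent\textbf{Algorithm 1 (network training).}
\begin{enumerate}
\item Draw $\theta_0$. Redraw in the unlikely event that some entry of some $A_i$ exceeds $S$ in absolute value.
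\item For $t=0,\dots,T-1$, draw $(x_t,y_t)\sim\cD$ and set $\theta_{t+1}=\theta_t-\frac{\eta}{B^2}\nabla_\theta\,\ell(h_{\theta_t}(x_t),y_t)$.
\item Return $h_{\theta_t}$ for a uniformly random $t\in\{0,\dots,T-1\}$.
\end{enumerate}

\subsection{Polynomials and kernel spaces}
Let
\[
\cP_p^M=\Big\{\sum_{|\alpha|\le p}a_\alpha x^\alpha:\ \sum_\alpha a_\alpha^2\le M^2\Big\}.
\]
Every $f\in\cP_p^M$ can be written as $\sum_{n\le p}\ip{F^{(n)},x^{\otimes n}}$ with $\sum_n\|F^{(n)}\|^2\le M^2$.

An inner product kernel is $k(x,y)=\sum_n\kappa_n\ip{x,y}^n$ with summable $\kappa_n\ge0$. The ball $\cH_k^M$ of radius $M$ in its kernel space consists of the functions $\sum_n\ip{F^{(n)},x^{\otimes n}}$ with $\sum_n\|F^{(n)}\|^2/\kappa_n\le M^2$, where $F^{(n)}=0$ if $\kappa_n=0$. We call $k$ \emph{smooth} if $\sum_n\kappa_nn^s<\infty$ for every $s$. Equivalently, $\sum_n\kappa_nt^n$ is $C^\infty$ on $[-1,1]$.

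\subsection{Hermite tensors}
For $m\ge1$ let $\he_m(\omega)=\frac{(-1)^m}{\sqrt{m!}}e^{\|\omega\|^2/2}\nabla^me^{-\|\omega\|^2/2}$. If $\omega$ is a standard Gaussian vector and $\psi$ is smooth with derivatives of polynomial growth, then for every tensor $F$ of order $m$,
\begin{equation}\label{eq:herm}
\E\,\he_m(\omega)=0,\qquad \E\ip{F,\he_m(\omega)}^2\le\|F\|^2,\qquad
\E\,\psi(\omega)\he_m(\omega)=\frac{\E\nabla^m\psi(\omega)}{\sqrt{m!}} .
\end{equation}

\subsection{The tangent features}
Let $\Psi(x)=\nabla_\theta\phi_{\theta_0}(x)$. Define
\[
u_0=x,\quad u_i=\frac{A_iu_{i-1}}{\sqrt{d_i}},\qquad a_i=A_iu_{i-1}+z_i,\qquad
g_{L+1}=1,\quad g_i=\frac{A_{i+1}^\top g_{i+1}}{\sqrt{d_i}} .
\]
Each of $\|u_i\|^2$ and $\|g_i\|^2$, $i\le L$, is a product of independent variables $\chi^2_{d_j}/d_j$ over some of the hidden layers $j$.

Index the neurons of layer $i$ by $(c,\varsigma,j)\in\{\pm1\}^2\times[d_i]$. Since $\sigma(a)-\sigma(-a)=a$, induction shows that the initial pre-activation of this neuron is $\varsigma a_{i,j}$, and that $\phi_{\theta_0}=0$. For each $x$, almost surely no $a_{i,j}$ vanishes. Then $\sigma'(a_{i,j})+\sigma'(-a_{i,j})=1$, and backward induction shows that the derivative of $\phi$ with respect to the value $\sigma(\varsigma a_{i,j})$ of this neuron is $c\varsigma g_{i,j}$. We use three consequences.

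\begin{itemize}
\item[(T1)] For $i\le L$ and any $v_j\in\R^{d_{i-1}}$ there is $V$ with $\|V\|^2\le(2+\beta^2)\sum_j\|v_j\|^2$ and
\[
\ip{V,\Psi(x)}=\sum_jg_{i,j}\,1[a_{i,j}>0]\,\ip{v_j,u_{i-1}} .
\]
Indeed, put $\varsigma v_{j,k}$ on the edge from $(1,\varsigma,k)$ to $(1,1,j)$, and put $-\ip{v_j,z_{i-1}}/\sqrt{d_{i-1}}$ on the bias of $(1,1,j)$. For $i=1$, put $v_j$ on the edges entering $(1,1,j)$.
\item[(T2)] An affine function $w_0+\ip{w,x}$ equals $\ip{V,\Psi(x)}$ with $\|V\|^2=w_0^2+2\|w\|^2/\|g_1\|^2$. Put $w_0$ on the output bias, and $\varsigma g_{1,j}w/\|g_1\|^2$ on the edges entering $(1,\varsigma,j)$ in the first layer.
\item[(T3)] $\E\|\Psi(x)\|^2\le C_\Psi^2$ for all $x$, where $C_\Psi^2=O(L\beta^2)$. Layer $i$, for $2\le i\le L$, contributes $2\|g_i\|^2(1+2\|a_{i-1}\|^2/d_{i-1})$, and $g_i$ is independent of $a_{i-1}$. The first layer contributes $4\|g_1\|^2$, and the output layer contributes $1+2\|a_L\|^2/d_L$.
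\end{itemize}

\section{Results}

\subsection{Learning under every distribution}

\begin{theorem}\label{thm:poly}
Fix $p$. Given $d,M,\epsilon$, there are a network of depth $O(\log N/\log\log N)$ and parameters $T,\eta,B$, with
\[
S,\,T=\tilde O\big(N+d\sqrt N\big),
\]
such that for every distribution $\cD$ the output $h$ of Algorithm 1 satisfies $\E\cL_\cD(h)\le\cL_\cD(\cP_p^M)+\epsilon$. For every fixed $K$, the same holds with at most $2K+1$ hidden layers and $S,T=\tilde O\big(N^{(p+3)/(2K)}(N+d\sqrt N)\big)$.
\end{theorem}

\begin{theorem}\label{thm:ker}
Fix a smooth inner product kernel $k$ and $\delta\in(0,1)$. Given $d,M,\epsilon$, there are a network of depth $O(1/\delta^2)$ and parameters $T,\eta,B$, with
\[
S,\,T=O\big(N^\delta(N+d\sqrt N)\big),
\]
such that for every distribution $\cD$ the output $h$ of Algorithm 1 satisfies $\E\cL_\cD(h)\le\cL_\cD(\cH_k^M)+\epsilon$.
\end{theorem}

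In both theorems $B=S^{O(L)}\,\mathrm{poly}(M,1/\epsilon)$ suffices. This is polynomial at constant depth, and quasi-polynomial in the first part of Theorem \ref{thm:poly}.

\subsection{Optimality of the size and of the depth}

Call a network \emph{sufficient} for $\cP_p^M$ if, for every distribution on $\sph^{d-1}$ and every $f\in\cP_p^M$, some choice of its parameters gives $\E|h(x)-f(x)|\le\epsilon$. If any algorithm attains the guarantee of Theorem \ref{thm:poly} for the absolute loss on a given network, then that network is sufficient.

\begin{theorem}\label{thm:size}
Fix $p\ge2$ and let $N\le d^p$. A sufficient network with $L$ hidden layers has size $\Omega\big((N+d\sqrt N)/(L\log N)\big)$. If $L=1$, its size is $\Omega(dN^{1-1/p}/\log N)$.
\end{theorem}

Hence the size in Theorem \ref{thm:poly} is optimal, up to logarithmic factors, among networks of poly-logarithmic depth. The restriction $N\le d^p$ is natural, as a polynomial has only $O(d^p)$ coefficients. The ball of the Gaussian kernel contains $\cP_p^{\Omega(M)}$ for every fixed $p$. So for this kernel and $N\le\mathrm{poly}(d)$, depth two requires $dN^{1-o(1)}$ parameters.

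Call a parameter vector $\theta$ \emph{paired} if the neurons of each hidden layer are split into pairs as follows. The two neurons of a pair have equal or opposite vectors of incoming parameters, bias included, and they have opposite outgoing weights. The initializations of \cite{D20,LL} and ours are paired. The \emph{linearization} at $\theta$ is the set of functions $h_\theta+\ip{V,\nabla_\theta h_\theta}$, over all $V$.

\begin{theorem}\label{thm:depth}
Fix $a>0$ and let $d\ge\sqrt N$. Consider a network with $L$ hidden layers and any random paired $\theta$. Suppose that for every distribution on $\sph^{d-1}$ and every $f\in\cP_3^M$ one can choose $h$ in the linearization at $\theta$ so that
\[
\E_{\theta,x}|h(x)-f(x)|\le\epsilon\qquad\text{and}\qquad\E_{\theta,x}\,h(x)^2\le N^a\epsilon^2 .
\]
Then $S=\Omega\big(N^{1+1/(6L)}/(L\log^2N)\big)$. In particular, $S=\tilde O(N)$ requires $L=\Omega(\log N/\log\log N)$.
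\end{theorem}

The second condition only excludes predictors of super-polynomial magnitude.

\subsection{Open questions}
We do not know whether Theorem \ref{thm:ker} extends to non-smooth kernels, such as the tangent kernel of the ReLU. Our proofs use both the mirrored structure and the large $B$, so the question of \cite{D20} about standard Xavier initialization is not settled here. It is also open whether $\tilde O(N)$ steps suffice at optimal size when $N\ll d^2$, and whether Theorem \ref{thm:depth} holds beyond the linearization.

\section{Proofs}

\subsection{Reduction to approximation by tangent features}

Except in the proof of the next lemma, expectations over $\theta_0$ refer to its law without the redrawing.

\begin{lemma}\label{lem:sgd}
Suppose that $V=V(\theta_0)$ satisfies $\E\|V\|^2\le\bar M^2$, and that $\E|\ip{V,\Psi(x)}-f(x)|\le\epsilon/8$ for all $x\in\sph^{d-1}$. Let $T=\lceil49\bar M^2C_\Psi^2/\epsilon^2\rceil$ and $\eta=\bar M/(C_\Psi\sqrt T)$. Then for some $B=S^{O(L)}\mathrm{poly}(\bar M,1/\epsilon)$, not depending on $f$, and every $\cD$, Algorithm 1 satisfies $\E\cL_\cD(h)\le\cL_\cD(f)+\epsilon$.
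\end{lemma}

\begin{proof}
Redrawing conditions the $A_i$ on an event of probability at least $1/2$. So it at most doubles the expectations in the hypothesis and in (T3), and it does not affect the $z_i$.

Once the state of every ReLU is fixed, $\phi_\theta(x)$ and all pre-activations are polynomials in $\theta$. On the ball $\|\theta-\theta_0\|\le1$, their gradients and Hessians have norm at most $\Gamma=S^{O(L)}$. In particular the true pre-activations and $\phi_\theta(x)$ are $\Gamma$-Lipschitz on this ball.

Put $V_t=B(\theta_t-\theta_0)$ and $\nabla_t=\nabla_\theta\phi_{\theta_t}(x_t)$. Then $V_{t+1}=V_t-\eta\ell'_t\nabla_t$, where $\ell'_t\in[-1,1]$ is the subgradient of the loss at step $t$. Let $\varrho=\eta T\Gamma$. If $B\ge\varrho$, induction gives $\|V_t\|\le\varrho$ for all $t\le T$.

Call $x$ stable if $|a_{i,j}|>\Gamma\varrho/B$ for all $i,j$. By the uniformity of the $z_{i,j}$, a given $x$ is unstable with probability at most $S\Gamma\varrho/B$. Let $\zeta(x)=\Gamma\varrho/B$ for stable $x$, and $\zeta(x)=2\Gamma$ otherwise. At a stable $x$ no ReLU changes state within distance $\varrho/B$ of $\theta_0$. Hence in both cases
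\[
\|\nabla_t-\Psi(x_t)\|\le\zeta(x_t),\qquad|h_{\theta_t}(x_t)-\ip{V_t,\Psi(x_t)}|\le\varrho\,\zeta(x_t).
\]
By convexity,
\[
\ell(h_{\theta_t}(x_t),y_t)-\ell(\ip{V,\Psi(x_t)},y_t)\le\ip{\ell'_t\nabla_t,V_t-V}+\zeta(x_t)(2\varrho+\|V\|).
\]
Expanding $\|V_{t+1}-V\|^2$ and summing gives
\[
\sum_t\ip{\ell'_t\nabla_t,V_t-V}\le\frac{\|V\|^2}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|^2 .
\]
Now $\E\zeta(x_t)^2\le(\Gamma\varrho/B)^2+4S\Gamma^3\varrho/B$. For $B$ as in the statement we therefore have $\E\|\nabla_t\|^2\le5C_\Psi^2$ and $\E\,\zeta(x_t)(2\varrho+\|V\|)\le\epsilon/4$. As $(x_t,y_t)$ is independent of $(\theta_0,\theta_t)$, averaging over $t$ yields
\[
\E\cL_\cD(h)\le\cL_\cD(f)+\frac\epsilon4+\frac\epsilon4+\frac{\bar M^2}{\eta T}+\frac52\eta C_\Psi^2\le\cL_\cD(f)+\epsilon.\qedhere
\]
\end{proof}

\subsection{The architecture -- proof of Theorems \ref{thm:poly} and \ref{thm:ker}}

The widths depend on integers $r\ge2$, $\Lambda$ and $D\ge\Lambda^2$. Let $K$ be the least integer with $r^K\ge\sqrt N$, and let $L=2K+1$. Set $d_{2l}=t_l$ and $d_{2l+1}=q_l$, where
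\[
t_0=d,\qquad t_l=\Lambda r^{K+1-l}\ \ (1\le l\le K),\qquad t_{K+1}=1,\qquad q_l=Dr^{K+l}\ \ (0\le l\le K).
\]
We have $d_i\ge\Lambda$ for all hidden layers, and
\begin{equation}\label{eq:widths}
t_1\ge\Lambda\sqrt N,\qquad q_l\ge\Lambda t_{l+1},\qquad q_lt_{l+1}\ge DN,\qquad S=O\big(Drd\sqrt N+K\Lambda Dr^3N\big).
\end{equation}
We use two settings. In each, $p$ is the largest degree that we treat, $J$ is a constant, and $\gamma$ is a factor that will appear in our bounds.
\begin{itemize}
\item[(P)] $p\ge2$ is a constant, $2\le r\le N$, $J=p$, $\Lambda=\lceil\log N\rceil^4$, $D=r^p\Lambda^{p+2}$ and $\gamma=\beta^p$.
\item[(K)] $J\ge12$, $r=\lceil N^{1/J^2}\rceil$, $\Lambda=\lceil N^{3/J}\rceil$, $D=\Lambda^2$, $p=\lfloor\Lambda^{1/4}\rfloor$ and $\gamma=1$.
\end{itemize}
In (P) we have $L=O(\log N)$ and $q_l=N^{O(1)}$. In (K) we have $L=O(J^2)$ and $q_l\le N^2$. In both settings, as $N\to\infty$,
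\begin{equation}\label{eq:slack}
pL=o(\sqrt\Lambda),\qquad L^2\log N+L\beta^2=o(\Lambda),\qquad L\beta\gamma r^{J/2}=o(\sqrt D).
\end{equation}
Since $\E(\chi^2_t/t)^k=\prod_{i<k}(1+2i/t)\le e^{k^2/t}$, we also have
\begin{equation}\label{eq:mom}
\E\|u_i\|^{2k}\le e^{k^2L/\Lambda}\qquad(i\le L),
\end{equation}
which is $O(1)$ when $k=O(p)$.

For $f=\sum_n\ip{F^{(n)},x^{\otimes n}}$ let $\|f\|_*=\sum_n(n+1)^{3J}\|F^{(n)}\|$. Our main estimate holds at every point of the sphere. This is the reason that the distribution plays no role.

\begin{theorem}\label{thm:apx}
In either setting, for every $f=\sum_{n\le p}\ip{F^{(n)},x^{\otimes n}}$ there is $V=V(\theta_0)$ with
\[
\sup_{x\in\sph^{d-1}}\E|\ip{V,\Psi(x)}-f(x)|\le o(1)\frac{\|f\|_*}{\sqrt N},\qquad
\E\|V\|^2\le\tilde O\Big(r^J+\frac d{\sqrt N}\Big)\|f\|_*^2 .
\]
The $o(1)$ term does not depend on $f$ or $d$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:poly} and \ref{thm:ker}]
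If $\|f\|_*=O(M)$, the error in Theorem \ref{thm:apx} is $o(\epsilon)$, and Lemma \ref{lem:sgd} applies with $T=\tilde O(r^JN+d\sqrt N)$.

For Theorem \ref{thm:poly} we may assume $p\ge2$ and use (P). Every $f\in\cP_p^M$ has $\|f\|_*=O(M)$, and $S=\tilde O(r^{p+3}(N+d\sqrt N))$ by \eqref{eq:widths}. Take $r=\lceil\log N\rceil$ for the first part and $r=\lceil N^{1/(2K)}\rceil$ for the second.

For Theorem \ref{thm:ker} use (K) with $J=\lceil12/\delta\rceil$. By Cauchy--Schwarz, every $f\in\cH_k^M$ has $\|f\|_*\le M(\sum_n\kappa_n(n+1)^{6J})^{1/2}=O(M)$. The terms of degree above $p$ are uniformly bounded by $(p+1)^{-3J}\|f\|_*\le\|f\|_*/N=o(\epsilon)$. We apply Theorem \ref{thm:apx} to the remaining terms. Finally, $S=O(N^{12/J}(N+d\sqrt N))$ by \eqref{eq:widths}, and $r^J=O(N^{1/J})$.
\end{proof}

In the next two sections we fix $x\in\sph^{d-1}$, a degree $2\le n\le p$ and a tensor $F\in(\R^d)^{\otimes n}$. The tensors and weight vectors that we construct will not depend on $x$. When discussing \emph{block} $l\in\{0,\dots,K\}$ we abbreviate
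\begin{gather*}
t=t_l,\qquad q=q_l,\qquad t'=t_{l+1},\\
A=A_{2l+1},\quad A'=A_{2l+2},\quad u=u_{2l},\quad g=g_{2l+1},\quad z=z_{2l+1}.
\end{gather*}
Let $\cG_l$ be the $\sigma$-field generated by the product $A'A$ and by all $A_i$ with $i\ne2l+1$. Both $u$ and $g$ are $\cG_l$-measurable.

\subsection{A multilevel decomposition}

For $l<K$ let $Q_l=(A'A'^\top/q)^{1/2}$, and let $\cE_1$ be the event that $\|Q_l^{-1}\|_{\rm op}\le1+3/\sqrt\Lambda$ for all $l<K$.

\begin{lemma}\label{lem:multi}
There are $\cG_l$-measurable tensors $H_l\in(\R^{t_l})^{\otimes n}$, $0\le l\le K$, such that
\begin{gather}
\E\,1_{\cE_1}\Big|\ip{F,x^{\otimes n}}-\sum_{l=0}^K\ip{H_l,u_{2l}^{\otimes n}}\Big|\le o(1)\frac{n^{3J}\|F\|}{\sqrt N},\label{eq:tele}\\
\E\|H_l\|^2\lesssim n^{2J}\Big(r^J+\frac d{\sqrt N}\Big)\|F\|^2,\qquad
\E\|H_l[\hat u_{2l}]\|^2\lesssim\frac{n^{2J}r^J}{t_{l+1}}\|F\|^2.\label{eq:H}
\end{gather}
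\end{lemma}

\begin{proof}
\emph{Passing the target to the next sketch.} We define tensors $F_l\in(\R^{t_l})^{\otimes n}$ that depend only on $A_1,\dots,A_{2l}$, starting from $F_0=F$. In block $l<K$ let
\[
G=(A'A'^\top)^{-1/2}A'A .
\]
The matrix $(A'A'^\top)^{-1/2}A'$ has orthonormal rows. So $G$ is a standard Gaussian $t'\times t$ matrix, independent of $(F_l,u)$. It is $\cG_l$-measurable, and $u_{2l+2}=Q_lGu/\sqrt{t'}$. Let $\xi_1,\dots,\xi_{t'}$ be its rows. Define
\[
\tilde F_{i_1\dots i_n}=\frac{t'^{\,n/2}}{(t')_n}\ip{F_l,\xi_{i_1}\otimes\dots\otimes\xi_{i_n}}
\]
for distinct $i_1,\dots,i_n$, and set the other entries to zero. Let $F_{l+1}=(Q_l^{-1})^{\otimes n}\tilde F$ if $\|Q_l^{-1}\|_{\rm op}\le1+3/\sqrt\Lambda$, and $F_{l+1}=0$ otherwise. We have $\E_G\|\tilde F\|^2=\|F_l\|^2\,t'^{\,n}/(t')_n$. So by \eqref{eq:slack}, for all $l\le K$,
\begin{equation}\label{eq:F}
\E\|F_l\|^2\le(1+3/\sqrt\Lambda)^{2nK}(1-n/\Lambda)^{-nK}\|F\|^2\le2\|F\|^2 .
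\end{equation}
On $\cE_1$ we have $\ip{F_{l+1},u_{2l+2}^{\otimes n}}=\ip{UF_l,u^{\otimes n}}$, where $U$ is the average of the operators $\xi_{i_1}\xi_{i_1}^\top\otimes\dots\otimes\xi_{i_n}\xi_{i_n}^\top$ over tuples of distinct indices.

\emph{The difference between two levels.} Write $\xi_i\xi_i^\top=\Id+Z_i$ and expand. We get $U=\sum_{I\subseteq[n]}U_I$ with $U_\emptyset=\Id$. For $|I|=k$, the operator $U_I$ is the average over distinct $i_1,\dots,i_k$ of $Z_{i_1}\otimes\dots\otimes Z_{i_k}$, acting on the slots in $I$. Let $F_I$ be $U_IF_l$ with its slots permuted so that a slot of $I$ comes first. Permuting slots does not change the inner product with $u^{\otimes n}$. Hence on $\cE_1$,
\begin{equation}\label{eq:diff}
\ip{F_l,u^{\otimes n}}-\ip{F_{l+1},u_{2l+2}^{\otimes n}}=-\sum_{I\ne\emptyset}\ip{F_I,u^{\otimes n}} .
\end{equation}
The $Z_i$ are independent and centered. So terms of $F_I$ with different index sets $\{i_1,\dots,i_k\}$ are uncorrelated, also after contraction with $\hat u$. By convexity, the average of the $k!$ terms with a given index set has second moment at most that of one term. Moreover,
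\[
\E Z_i^2=(t+1)\Id,\qquad\E Z_i\hat u\hat u^\top Z_i=\Id+\hat u\hat u^\top\preceq2\,\Id .
\]
Thus a slot of $I$ contributes a factor $t+1$ when it is free, and at most $2$ when it is contracted with $\hat u$. This gives
\begin{gather*}
\E_G\|F_I\|^2\le\frac{(t+1)^k}{\binom{t'}k}\|F_l\|^2,\qquad
\E_G\|F_I[\hat u]\|^2\le\frac{2(t+1)^{k-1}}{\binom{t'}k}\|F_l\|^2,\\
\E_G\ip{F_I,\hat u^{\otimes n}}^2\le\frac{2^k}{\binom{t'}k}\|F_l\|^2 .
\end{gather*}

\emph{Truncation.} Let $J_0=1$ and $J_l=J$ for $l\ge1$. Put
\[
H_l=-\sum_{1\le|I|\le J_l}F_I\quad(l<K),\qquad H_K=F_K .
\]
The tensor $H_K$ satisfies \eqref{eq:H} by \eqref{eq:F}, as $t_{K+1}=1$. For $l<K$ use Minkowski's inequality and $\binom nk^2/\binom{t'}k\le(n^2/t')^k$. With $\alpha_l=\sum_{k=1}^{J_l}(n^2(t+1)/t')^{k/2}$ we obtain
\[
\E_G\|H_l\|^2\le\alpha_l^2\|F_l\|^2,\qquad\E_G\|H_l[\hat u]\|^2\le\frac{2\alpha_l^2}{t+1}\|F_l\|^2 .
\]
Here $\alpha_0^2=n^2(d+1)/t_1$. For $1\le l<K$ we have $t=rt'$, and so $\alpha_l^2\lesssim n^{2J}r^J$. Together with \eqref{eq:widths} and \eqref{eq:F}, this proves \eqref{eq:H}.

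The terms of \eqref{eq:diff} that are omitted from $H_l$ have a sum of expected absolute value at most
\[
\E\big[\|F_l\|\,\|u\|^n\big]\sum_{J_l<k\le n}(2n^2/t')^{k/2}.
\]
The expectation is $O(\|F\|)$ by \eqref{eq:mom} and \eqref{eq:F}, and $2n^2/t'\le1/4$. For $l=0$ the sum is $O(n^2/t_1)=O(n^2/(\Lambda\sqrt N))$. For $l\ge1$ it is empty in (P). In (K) it is $O((n^2/\Lambda)^{(J+1)/2})=O(n^{J+1}/N)$, and there are $O(1)$ blocks. Summing \eqref{eq:diff} over $l<K$ proves \eqref{eq:tele}.
\end{proof}

\subsection{Vector random features in a wide layer}

Fix a block, and write $\cG=\cG_l$ and $m=n-1$. The tensor $H_l$ depends on $A$, so the rows of $A$ are not fresh random features. We use the part of $A$ that the next layer does not see.

Let $\Pi$ be the orthogonal projection of $\R^q$ onto the row space of $A'$. Then $\Pi A$ is $\cG$-measurable. Given the matrices other than $A$, the matrix $(\Id-\Pi)A$ is independent of $A'A$. Let $\tau_j=\sqrt{1-\Pi_{jj}}$, and write the $j$'th row of $(\Id-\Pi)A$ as $\tau_j\omega_j$. Conditionally on $\cG$, the $\omega_j$ are jointly Gaussian, each of them is standard, and
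\[
\E[\omega_j\omega_k^\top\mid\cG]=R_{jk}\,\Id,\qquad R_{jk}=\frac{(\Id-\Pi)_{jk}}{\tau_j\tau_k} .
\]
Put $s=Au$ and $\mu=\Pi Au$. Then $a_{2l+1}=s+z$ and $s_j=\mu_j+\tau_j\ip{\omega_j,u}$. Let $\bar s_j$ be the point of $[-\beta,\beta]$ nearest to $s_j$.

Call $j$ \emph{regular} if $\Pi_{jj}\le10/\Lambda$. As $\operatorname{tr}\Pi=t'\le q/\Lambda$, at most $q/10$ indices are not regular. For regular $j$ we have $\tau_j^{-2p}\le2$.

We first choose a function $\rho$ whose $m$'th derivative has almost the same Gaussian average for all likely values of $\mu_j$, $\tau_j$ and $\|u\|$.

\begin{lemma}\label{lem:gate}
There is a polynomial or a finite sum of sinusoids $\rho:\R\to\R$, with $|\rho'|\lesssim\gamma n^J$ on $[-\beta,\beta]$, for which the following holds. For regular $j$ let
\[
\Delta_j=\|u\|^n\bigg|\frac{\E[\rho^{(m)}(s_j)\mid\cG]}{\sqrt{m!}}-1\bigg|+\|u\|\,\E\big[(\rho(s_j)-\rho(\bar s_j))^2\mid\cG\big]^{1/2},
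\]
and let $\Delta_j=0$ otherwise. Then $\E\Delta_j^2\lesssim n^{4J}/q$.
\end{lemma}

\begin{proof}
Unconditionally, $s_j$ is $\|u\|$ times an independent standard Gaussian. Take $k=\lfloor\beta^2/20\rfloor$. By \eqref{eq:slack} and \eqref{eq:mom} we have $\E s_j^{2k}\le(2ek)^k$, and so
\begin{equation}\label{eq:tail}
\Pr(|s_j|>\beta)\le(e/10)^k=N^{-\Omega(\log N)} .
\end{equation}

In setting (P) take $\rho(s)=s^m/\sqrt{m!}$. The first term of $\Delta_j$ vanishes. The second has second moment at most $\E\|u\|^2s_j^{2m}1[|s_j|>\beta]$. This is $N^{-\Omega(\log N)}$ by \eqref{eq:mom}, \eqref{eq:tail} and H\"older's inequality. Since $q=N^{O(1)}$, the claim follows.

In setting (K) we use Richardson extrapolation. For $0\le k<J$ let $\lambda_k=m+k$ and $c_k=\prod_{i\ne k}\lambda_i/(\lambda_i-\lambda_k)$. Then $|c_k|\lesssim n^{J-1}$, and $\sum_kc_kP(\lambda_k)=P(0)$ for every polynomial $P$ of degree less than $J$. Take
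\[
\rho(s)=\sqrt{m!}\sum_{k<J}c_ke^{\lambda_k/2}\lambda_k^{-m/2}\cos\big(\sqrt{\lambda_k}\,s-m\pi/2\big).
\]
By Stirling's formula $\sqrt{m!}\,e^{\lambda_k/2}\lambda_k^{-m/2}\lesssim m^{1/4}$. Hence $|\rho|,|\rho'|\lesssim n^J$ on $\R$. By \eqref{eq:tail}, the second term of $\Delta_j$ has second moment at most $n^{2J}N^{-\Omega(\log N)}$.

Given $\cG$, the variable $s_j$ is Gaussian with mean $\mu_j$ and variance $v=\tau_j^2\|u\|^2$. Therefore
\[
\frac{\E[\rho^{(m)}(s_j)\mid\cG]}{\sqrt{m!}}=\sum_kc_k\psi(\lambda_k),\qquad\psi(\lambda)=\cos(\mu_j\sqrt\lambda)\,e^{\lambda(1-v)/2}.
\]
The function $\psi$ is entire and $\psi(0)=1$. Its $i$'th Taylor coefficient is at most $\zeta^i/i!$ in absolute value, where $\zeta=\mu_j^2+|1-v|$. If $\zeta\le\Lambda^{-1/3}$ then $\lambda_k\zeta\le1$, and
\[
\Big|\sum_kc_k\psi(\lambda_k)-1\Big|\le\sum_k|c_k|\sum_{i\ge J}\frac{(\lambda_k\zeta)^i}{i!}\lesssim n^{2J}\Lambda^{-J/3}\le\frac{n^{2J}}N .
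\]
For any $\zeta$, the left side is $O(n^Je^{n/2})$.

The probability that $j$ is regular and $\zeta>\Lambda^{-1/3}$ is $e^{-\Omega(\Lambda^{1/3})}$. Indeed, $\|u\|^2$ is a product of $O(1)$ normalized $\chi^2$ variables with at least $\Lambda$ degrees of freedom. So it is within $\Lambda^{-1/3}/4$ of $1$ outside an event of that probability. Also $1-\tau_j^2\le10/\Lambda$. Finally, given $A'$ and $u$, the variable $\mu_j$ is a centered Gaussian of variance $\Pi_{jj}\|u\|^2\le10\|u\|^2/\Lambda$.

Since $n\le\Lambda^{1/4}$, Cauchy--Schwarz and \eqref{eq:mom} give $\E\Delta_j^2\lesssim n^{4J}/N^2\le n^{4J}/q$.
\end{proof}

Let $\cJ=\cJ_l$ be the set of regular $j$ with $|g_j|\ge1/(10\sqrt q)$. This set is $\cG$-measurable and does not depend on $x$.

\begin{lemma}\label{lem:mc}
Let $H\in(\R^t)^{\otimes n}$ be $\cG$-measurable. There is $V=V(\theta_0)$ such that $\E\|V\|^2\lesssim\beta^4\gamma^2n^{2J}\,\E\|H\|^2$ and
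\[
\E\,1[|\cJ|\ge q/2]\,\big|\ip{V,\Psi(x)}-\ip{H,u^{\otimes n}}\big|\lesssim\beta\gamma n^{2J}\sqrt{\frac{\E\|H[\hat u]\|^2}{q}} .
\]
\end{lemma}

\begin{proof}
If $|\cJ|<q/2$ set $V=0$. Otherwise let $v_j=0$ for $j\notin\cJ$, and for $j\in\cJ$ define $v_j\in\R^t$ by
\[
\ip{v_j,y}=\frac{2\beta\rho'(-z_j)}{|\cJ|\,g_j\tau_j^m}\,\ip{H[y],\he_m(\omega_j)}\qquad\text{for all }y\in\R^t .
\]
Let $V$ be given by (T1) for layer $2l+1$. By \eqref{eq:herm} we have $\E[\|v_j\|^2\mid\cG]\lesssim\beta^2\gamma^2n^{2J}\|H\|^2/q$. This gives the bound on $\E\|V\|^2$. Furthermore, $\ip{V,\Psi(x)}$ is the average over $j\in\cJ$ of
\[
Y_j=2\beta\rho'(-z_j)\,1[s_j+z_j>0]\;\tau_j^{-m}\ip{H[u],\he_m(\omega_j)} .
\]

\emph{The mean.} Averaging $2\beta\rho'(-z_j)1[s_j+z_j>0]$ over $z_j$ gives $\rho(\bar s_j)-\rho(-\beta)$. By \eqref{eq:herm}, the constant $\rho(-\beta)$ contributes nothing, and
\[
\E\big[\rho(s_j)\,\tau_j^{-m}\ip{H[u],\he_m(\omega_j)}\mid\cG\big]=\ip{H,u^{\otimes n}}\,\frac{\E[\rho^{(m)}(s_j)\mid\cG]}{\sqrt{m!}} .
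\]
Bounding the contribution of $\rho(\bar s_j)-\rho(s_j)$ by Cauchy--Schwarz, we get
\[
\big|\E[Y_j\mid\cG]-\ip{H,u^{\otimes n}}\big|\le2\|H[\hat u]\|\,\Delta_j .
\]

\emph{The variance.} In this paragraph we condition on $\cG$ and restrict $R$ to $\cJ$. Then $\|R\|_{\rm op}\le\max_{j\in\cJ}\tau_j^{-2}\le2$. By Schur's product theorem, every entrywise power $R^{\circ k}$, $k\ge1$, also has norm at most $2$. The orthonormal multivariate Hermite polynomials satisfy $\E h_\alpha(\omega_j)h_{\alpha'}(\omega_k)=1[\alpha=\alpha']R_{jk}^{|\alpha|}$. So for square integrable $\psi_j=\sum_\alpha c_{j,\alpha}h_\alpha$,
\[
\operatorname{Var}\sum_j\psi_j(\omega_j)=\sum_{\alpha\ne0}\sum_{j,k}R_{jk}^{|\alpha|}c_{j,\alpha}c_{k,\alpha}\le2\sum_j\operatorname{Var}\psi_j(\omega_j).
\]
Apply this with $\psi_j(\omega_j)=\E_{z_j}Y_j$. The $Y_j$ are independent given the $\omega_j$, so the law of total variance gives
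\[
\operatorname{Var}\sum_jY_j\le2\sum_j\operatorname{Var}Y_j\lesssim q\,\beta^2\gamma^2n^{2J}\|u\|^2\|H[\hat u]\|^2 .
\]

Altogether, when $|\cJ|\ge q/2$,
\[
\E\Big[\big|\ip{V,\Psi(x)}-\ip{H,u^{\otimes n}}\big|\ \Big|\ \cG\Big]\lesssim\|H[\hat u]\|\Big(\frac{\beta\gamma n^J\|u\|}{\sqrt q}+\frac1q\sum_{j=1}^q\Delta_j\Big).
\]
Take expectations, and use Cauchy--Schwarz, $\E\|u\|^2=1$ and Lemma \ref{lem:gate}.
\end{proof}

\subsection{Combining the levels -- proof of Theorem \ref{thm:apx}}

Let $\cE$ be the event that $\cE_1$ holds, that $\|g_i\|^2\ge1/2$ for all $i$, and that $|\cJ_l|\ge q_l/2$ for all $l$. It does not depend on $x$ or $f$. We claim that $\Pr(\cE)\ge1-1/N$.

First, for $l<K$ the least singular value of $A'$ is at least $\sqrt q-2\sqrt{t'}$ with probability at least $1-2e^{-t'/2}$ \cite[Corollary 5.35]{Ver}. In that case $Q_l\succeq(1-2/\sqrt\Lambda)\Id$, as $\cE_1$ requires. Second, each of the $L$ ratios $\|g_i\|^2/\|g_{i+1}\|^2$ is at least $1-1/(2L)$ with probability $1-e^{-\Omega(\Lambda/L^2)}$. If all of them are, then $\|g_i\|^2\ge1/2$ for all $i$. Third, given $g_{2l+2}$ with $\|g_{2l+2}\|^2\ge1/2$, the entries of $g_{2l+1}$ are independent centered Gaussians of variance at least $1/(2q_l)$. Each exceeds $1/(10\sqrt{q_l})$ in absolute value with probability at least $0.8$. So at least $0.6q_l$ of them do, with probability $1-e^{-\Omega(q_l)}$, and then $|\cJ_l|\ge q_l/2$. The claim follows from \eqref{eq:slack} and a union bound.

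Fix $2\le n\le p$. Apply Lemma \ref{lem:multi} to $F^{(n)}$ and Lemma \ref{lem:mc} to each $H_l$. Let $V^{(n)}$ be the sum of the resulting $K+1$ vectors. By \eqref{eq:H} and \eqref{eq:widths}, the expected error of block $l$ on $\cE$ is at most a constant times
\[
\frac{\beta\gamma n^{3J}r^{J/2}\|F^{(n)}\|}{\sqrt{q_lt_{l+1}}}\le\frac{\beta\gamma r^{J/2}}{\sqrt D}\cdot\frac{n^{3J}\|F^{(n)}\|}{\sqrt N}.
\]
Summing over $l$ and using \eqref{eq:slack} and \eqref{eq:tele},
\[
\E\,1_\cE\big|\ip{V^{(n)},\Psi(x)}-\ip{F^{(n)},x^{\otimes n}}\big|\le o(1)\frac{n^{3J}\|F^{(n)}\|}{\sqrt N}.
\]
Also $\E\|V^{(n)}\|^2\le\tilde O(r^J+d/\sqrt N)\,n^{4J}\|F^{(n)}\|^2$. On $\cE$, (T2) represents the affine part of $f$ exactly, by a vector of norm $O(\|f\|_*)$.

Let $V$ be the sum of all these vectors on $\cE$, and $V=0$ off $\cE$. The complement of $\cE$ adds at most $\|f\|_*/N$ to the expected error. Both bounds now follow from the triangle inequality. \qed

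\subsection{Lower bounds on the size -- proof of Theorem \ref{thm:size}}

\emph{The first layer.} Let $k=\lfloor\min(d/2,\sqrt N/6)\rfloor$. Let $x=(y,y',0)/\sqrt2$, where $y,y'$ are independent and uniform on $\sph^{k-1}$. The polynomial $f=3\epsilon\sqrt k\ip{y,y'}$ has coefficient norm $6\epsilon k\le M$. Suppose that the first layer has at most $k/2$ neurons, and fix any parameters. The output depends on $y$ only through its projection to a subspace of dimension at most $k/2$. Negating the orthogonal component $y_\perp$ preserves both the output and the law of $x$. Hence
\[
\E|h-f|\ge3\epsilon\sqrt k\,\E|\ip{y_\perp,y'}|=3\epsilon\sqrt k\,\E\|y_\perp\|\,\E|y'_1|\ge\tfrac32\sqrt{2/\pi}\,\epsilon>\epsilon .
\]
We used $\E\|y_\perp\|\ge\E\|y_\perp\|^2\ge1/2$ and $\E|y'_1|\ge\sqrt{2/(\pi k)}$. So a sufficient network has $S=\Omega(d\min(d,\sqrt N))$. This proves the first claim when $N\le d^2$.

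\emph{Counting.} The rest is a standard shattering argument. We use the fact that the signs of a ReLU network with $S$ parameters and $L$ hidden layers form a class of VC dimension $O(SL\log S)$ \cite{BHLM}.

Let $k=\lfloor(N/100)^{1/p}/p\rfloor$, so that $pk\le d$. Take the uniform distribution on the $m=k^p=\Omega(N)$ points $(e_{i_1},\dots,e_{i_p},0)/\sqrt p$, where $e_1,\dots,e_k$ is the standard basis of $\R^k$. For each point, the product of its $p$ nonzero coordinates is a monomial that equals $p^{-p/2}$ there and vanishes at the other points. So every labeling by $\pm10\epsilon$ is realized with squared coefficient norm $100\epsilon^2p^pk^p\le M^2$.

A function within $\epsilon$ of such a labeling in $L^1$ has the correct sign on at least $0.9m$ points. A Hamming ball of radius $m/10$ has at most $2^{m/2}$ elements. So a sufficient network produces at least $2^{m/2}$ sign patterns, and by Sauer's lemma it shatters $\Omega(m)$ of the points. Thus $S=\Omega(N/(L\log N))$, which proves the first claim when $N\ge d^2$.

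Finally, suppose that $L=1$ and that there are $q$ hidden neurons. Only $O(qk)$ parameters affect the values at these points. Hence $qk=\Omega(N/\log N)$, and $S\ge dq=\Omega(dN^{1-1/p}/\log N)$. \qed

\subsection{A lower bound on the depth -- proof of Theorem \ref{thm:depth}}

We show that the network must contain a layer at each of many scales of width.

\emph{The linearization.} At a paired $\theta$, a pair of neurons passes to the next layer a multiple of either $\sigma(v)-\sigma(v)=0$ or $\sigma(v)-\sigma(-v)=v$. So $h_\theta$ and the pre-activation $a_\nu$ of every neuron $\nu$ are affine in $x$. In the backward pass a pair contributes the factor $\sigma'(a_\nu)-\sigma'(a_\nu)$ or $\sigma'(a_\nu)+\sigma'(-a_\nu)$. Under the distributions below, an affine function vanishes with probability $0$ or $1$, so this factor is almost surely constant in $x$. Consequently each coordinate of $\nabla_\theta h_\theta(x)$ is almost surely a constant multiple of one of
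\begin{equation}\label{eq:coords}
1,\qquad\sigma(a_\mu),\qquad\sigma'(a_\nu),\qquad\sigma'(a_\nu)x_i,\qquad\sigma'(a_\nu)\sigma(a_\mu),
\end{equation}
where $\mu$ and $\nu$ are the neurons that the corresponding parameter leaves and enters.

\emph{The distributions.} Let $\tau=C\sqrt{\log N}$ for a large constant $C=C(a)$, and let $N'=N/(432\tau^2)$. Fix an integer $k\in[N'^{1/3},N'^{1/2}]$. Put $k'=\lfloor\sqrt{N'/k}\rfloor\le k$ and $m=kk'^2\in[N'/4,N']$. Note that $k+2k'\le d$. Let $x=(y_1,y_2,y_3,0)/\sqrt3$, where $y_1,y_2,y_3$ are independent and uniform on the unit spheres of $\R^k,\R^{k'},\R^{k'}$. Let $\Phi(x)=y_1\otimes y_2\otimes y_3\in\R^m$. Then $\|\Phi\|=1$ and $\E\Phi\Phi^\top=\Id/m$.

Suppose that a function $\psi$ depends on each $y_i$ only through its projection to a subspace $E_i$. Reflecting $y_i$ across $E_i$ shows that
\begin{equation}\label{eq:refl}
\E_x\psi\Phi\in E_1\otimes E_2\otimes E_3 .
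\end{equation}
Also, $\E_x\psi\Phi=0$ for affine $\psi$.

\emph{A layer at scale $k$.} We claim that the width $w$ of some hidden layer satisfies
\begin{equation}\label{eq:scale}
m/(12L)\le kw\le4S .
\end{equation}
Suppose not. Then each hidden layer is either narrow, with $kw<m/(12L)$, or wide, with $kw>4S$.

If there is a wide layer, consider the first one. The layer before it has width at most $S/w<k/4$, so it is a hidden layer. The functions \eqref{eq:coords} that belong to parameters entering the first wide layer, or any later layer, are therefore functions of fewer than $k/4$ fixed affine forms. By \eqref{eq:refl}, their vectors $\E_x\psi\Phi$ lie in one subspace $E_1\otimes\R^{k'}\otimes\R^{k'}$, of dimension at most $m/4$.

All other functions \eqref{eq:coords} involve only neurons of narrow layers, and there are at most $m/(12k)$ such neurons. For such a neuron $\nu$, let $\nu_1,\nu_2,\nu_3$ be the coefficients of $y_1,y_2,y_3$ in $a_\nu$. Let
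\[
U_\nu=\R^k\otimes\nu_2\otimes\nu_3+\nu_1\otimes\R^{k'}\otimes\nu_3+\nu_1\otimes\nu_2\otimes\R^{k'},
\]
a space of dimension at most $3k$. If $\psi$ is a function of $a_\mu$ and $a_\nu$, then by \eqref{eq:refl} the vector $\E_x\psi\Phi$ is a combination of the eight products whose $i$'th factor is $\mu_i$ or $\nu_i$. Each product has two factors from the same neuron, so it lies in $U_\mu+U_\nu$. The linear form $x_i$ has at most one nonzero block, so the same argument puts the vector of $\sigma'(a_\nu)x_i$ in $U_\nu$.

It follows that there is an orthogonal projection $P=P(\theta)$ on $\R^m$, of rank at least $m/2$, with $P\,\E_xh\Phi=0$ for every $h$ in the linearization.

Let $\xi\in\{\pm1\}^m$ be uniform and let $f=4\tau\epsilon\ip{\xi,\Phi}$. Its squared coefficient norm is $27\cdot16\tau^2\epsilon^2m\le M^2$. So $f\in\cP_3^M$, and also $|f|\le M$. Let $h$ be the approximation of $f$ given by the hypothesis, and let $X=\ip{\xi,P\Phi(x)}$. Taking expectation over $\xi$, $\theta$ and $x$,
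\[
\E(f-h)X=\E fX=\frac{4\tau\epsilon\,\E\|P\xi\|^2}m\ge2\tau\epsilon .
\]
On the other hand, Hoeffding's inequality gives $\Pr(|X|>s)\le2e^{-s^2/2}$. So $\E X^21[|X|>\tau]\le N^{-a-2}$ when $C$ is large. Hence
\[
\E(f-h)X\le\tau\,\E|f-h|+\sqrt{\E(f-h)^2}\;N^{-a/2-1}\le\tau\epsilon+\epsilon<2\tau\epsilon .
\]
This contradiction proves \eqref{eq:scale}.

\emph{Counting scales.} For every integer $k\in[N'^{1/3},N'^{1/2}]$, some hidden width $w$ has $N'/(48L)\le kw\le4S$. Let $\varrho=192LS/N'$, so $\varrho\ge1$. Two values of $k$ whose ratio exceeds $\varrho$ cannot be served by the same layer. So the $L+1$ integers $\lceil N'^{1/3}\rceil(\lfloor\varrho\rfloor+1)^i$, $0\le i\le L$, cannot all lie in the range. That is, $2N'^{1/3}(2\varrho)^L>N'^{1/2}$. Thus $\varrho\ge N'^{1/(6L)}/4$, and $S\ge N'^{1+1/(6L)}/(768L)$. The theorem follows since $N'=\Theta(N/\log N)$. \qed

\end{document}
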